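# How Much Privacy Can a Prior Give Thompson Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether exact Thompson sampling for Bernoulli bandits can be made differentially private by choosing its prior. The prior may correlate the arms and depend on the horizon $T$. For priors that treat the arms symmetrically, we determine the best possible regret up to constants, on every fixed instance with means in $(0,1)$ and a unique best arm. Under $\epsilon$-differential privacy it is $\Theta(T/(1+\epsilon))$, for $\epsilon\le T/\log^2T$. Under $(\epsilon,\delta)$-differential privacy with $k$ arms, bounded $\epsilon$ and $\delta\le T^{-5k}$, it is $\Theta(\min\{T,\sqrt{T\log(1/\delta)}/\epsilon\})$. Under pure privacy with constant $\epsilon$, regret stays linear if independent, identical priors are combined with any temperature. With two arms it is linear in the worst case for every prior, symmetric or not.

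## 1 INTRODUCTION

In a stochastic bandit problem, a learner repeatedly pulls one of $k$ arms and sees a random reward from that arm. Thompson sampling keeps a posterior on the mean rewards and pulls each arm with the posterior probability that it is best. A private learner must also ensure that its sequence of pulls reveals little about any single reward, whatever the other rewards are.

Mishra and Thakurta [11] gave the first private variant of Thompson sampling, with regret $O(k\log^3T/(\Delta^2\epsilon^2))$, where $\Delta$ is the smallest gap. They replaced the reward counts by noisy counters and added two phases of forced exploration. They asked whether such a change to the exploration is necessary. Later algorithms reach regret $O(\log T)$ [14, 9, 3], matching the lower bound of [15], but they also add noise and work in batches.

We study the most conservative form of this question: the sampler is left as it is, and only the prior is designed. There is reason to hope that this could suffice. A single posterior sample is private under suitable priors and likelihoods [5, 17], and its privacy can be tuned by strengthening the prior or tempering the likelihood [8]. Thompson sampling with a Gaussian likelihood also has some privacy of its own [16, 12, 10].

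We show that a symmetric prior cannot give both meaningful privacy and polylogarithmic regret, and we find how far it falls short.

**Practical motivation.** In a deployed system that learns from clicks, the prior is a configuration setting. Private counters, batches and forced pulls require a new algorithm. Our bounds say what can be gained by changing the setting alone.

### 1.1 Our Contributions

- ***Pure privacy [Section 3].*** With any symmetric prior and any number of arms, $\epsilon$-privacy forces regret $\Delta^2T/(12+144\epsilon)-1$ on every instance with a unique best arm. For constant $\epsilon$ we also prove linear bounds for two arms without symmetry, and for a class of policies that includes tempered samplers with independent, identical priors.
- ***Approximate privacy [Section 4].*** For symmetric priors, bounded $\epsilon$ and $\delta\le T^{-5k}$, regret is $\Omega(\min\{T,\sqrt{T\log(1/\delta)}/\epsilon\})$ on every fixed instance with interior means and a unique best arm. It remains polynomial in $T$ for every polynomially small $\delta$. This is the main technical result.
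- ***An optimal prior [Section 5].*** An explicit correlated prior matches both lower bounds for symmetric priors, in the ranges stated in the abstract.

The known lower bounds for general private algorithms are only logarithmic on a fixed instance [15, 3]. The analyses in [16, 12, 10] give upper bounds for particular Gaussian samplers. The closest lower bound for a class of algorithms that we know is that of Asi, Raman and Talwar [2], which concerns EXP3-like algorithms with adversarial losses. To our knowledge, no earlier bound determines what the choice of prior can achieve.

Our theorems concern samplers that use exact counts, or that meet the condition of Section 3.3. They do not rule out tempering or a Gaussian likelihood under approximate privacy.

## 2 BACKGROUND AND PROBLEM DEFINITION

### 2.1 Background on Differential Privacy

A data set is a table $\mathcal D=(f_1,\dots,f_T)$ with rows $f_t\in\{0,1\}^k$, fixed in advance. In round $t$ the algorithm pulls $a_t$ and sees $r_t=f_t(a_t)$. Only the pulls are released.

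**Definition 1** (Differential privacy [6])**.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if, for all tables $\mathcal D,\mathcal D'$ differing in one row and all sets $\mathcal O$ of pull sequences,*
$$\Pr[\mathcal A(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal O]+\delta .$$
*When $\delta=0$ it is $\epsilon$-private.*

The guarantee passes to every prefix of the output. For tables differing in $s$ rows it holds with parameters $(\epsilon s,\ se^{\epsilon s}\delta)$.

For a history $h_t=(a_1,r_1,\dots,a_t,r_t)$, let $\ell(h_t)$ be the probability that the algorithm makes these pulls when given these rewards. If $h,h'$ have the same pulls and differ in $s$ rewards, then $\epsilon$-privacy gives
$$\ell(h)\le e^{\epsilon s}\ell(h').\tag{1}$$

### 2.2 Background on Thompson Sampling

A prior is any distribution of a vector $\mu\in(0,1)^k$. It is *symmetric* if it is invariant under permuting the arms. Let $A=\arg\max_a\mu_a$, with ties broken uniformly.

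The *state* $x$ of a history lists the numbers $S_a$ of successes and $F_a$ of failures of each arm. We write $|x|$ for the number of observations, $x_t$ for the state of $h_t$, and $x+(a,r)$ for $x$ with one more observation. The posterior at $x$ is the prior reweighted by
$$\mathcal L_x(\mu)=\prod_a\mu_a^{S_a}(1-\mu_a)^{F_a}.$$
We denote its expectation by $\mathbb E_x$. *Exact Thompson sampling* pulls $a$ with probability $\pi_a(x)=\Pr_x[A=a]$, which is the description used in [13]. The uniform prior gives the Beta sampler of [1]. For a symmetric prior, every $\pi_a(x)$ is positive and the first pull is uniform.

Define the log-odds gap
$$\xi_{ab}=\log\frac{\mu_a}{1-\mu_a}-\log\frac{\mu_b}{1-\mu_b}.$$
An *$(a,b)$-exchange* turns one success of $a$ into a failure and one failure of $b$ into a success.

**Lemma 2** (Posterior identities)**.** *Suppose every arm has positive prior probability of being $A$.*

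*(i) For bounded $\psi(\mu,A)$ and any arm $c$, $\mathbb E_x\psi$ is a convex combination of $\mathbb E_{x+(c,0)}\psi$ and $\mathbb E_{x+(c,1)}\psi$.*

*(ii) Let $x'$ result from $x$ by $g$ $(a,b)$-exchanges, and put $\rho_c=\pi_c(x')/\pi_c(x)$. Then $\rho_a\le\rho_b\,\mathbb E_x[e^{-g\xi_{ab}}\mid A=a]$.*

*(iii) Let the prior be symmetric. Let $\tilde\mu$ be $\mu$ with coordinates $a,b$ swapped, and put $M_x=\mathcal L_x(\tilde\mu)/\mathcal L_x(\mu)$. Then $|\log M_x|\le|x|\,|\xi_{ab}|$, and for bounded $\psi$,*
$$\mathbb E_x[\psi(\mu)\mathbf 1\{A=b\}]=\mathbb E_x[M_x\,\psi(\tilde\mu)\mathbf 1\{A=a\}].$$

*Proof.* Part (i) follows from $\mathcal L_x=\mathcal L_{x+(c,0)}+\mathcal L_{x+(c,1)}$.

In (ii), $\mathcal L_{x'}=e^{-g\xi_{ab}}\mathcal L_x$, so $\rho_c=\mathbb E_x[e^{-g\xi_{ab}}\mid A=c]/\mathbb E_xe^{-g\xi_{ab}}$. The numerator is at least 1 for $c=b$.

The identity in (iii) is the change of variables $\mu\mapsto\tilde\mu$. The bound holds because $|\log(\mu_a/\mu_b)|$ and $|\log((1-\mu_a)/(1-\mu_b))|$ add up to $|\xi_{ab}|$. □

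### 2.3 Problem Definition

An instance is a vector $\nu$ of Bernoulli means with a unique best arm $a^*$. Put $\Delta_a=\nu_{a^*}-\nu_a$ and $\Delta=\min_{a\ne a^*}\Delta_a$. The regret is
$$\mathsf{Regret}_\nu(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}.$$
We minimize it over priors for which exact Thompson sampling is private. In the lower bounds the prior may depend on $T$, $\epsilon$, $\delta$ and even $\nu$.

## 3 PURE PRIVACY

**Theorem 3** (Symmetric priors)**.** *If exact Thompson sampling with a symmetric prior is $\epsilon$-private, then on every instance*
$$\mathsf{Regret}_\nu(T)\ge\frac{\Delta^2T}{12+144\epsilon}-1.$$

**Theorem 4** (Arbitrary priors, two arms)**.** *Let $k=2$ and $0<\nu_2<\nu_1<1$. If exact Thompson sampling with any prior is $\epsilon$-private, then its regret on $(\nu_1,\nu_2)$ or on $(\nu_2,\nu_1)$ is at least $cT/(1+\epsilon)^2-C$. The constants $c,C>0$ depend only on $\nu$.*

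Both theorems rest on one fact: a private sampler must keep believing that the arms are almost equal.

### 3.1 Privacy Analysis

Put $\psi_{ab}=(1-e^{-\xi_{ab}})\mathbf 1\{A=a\}$, which lies in $[0,1]$.

**Lemma 5** (Posterior gaps are small)**.** *Suppose the sampler is $\epsilon$-private and all $\pi_c$ are positive. Let $x$ have $|x|=t<T$, a success of $a$ and a failure of $b\ne a$. Then*
$$\mathbb E_x\psi_{ab}\le\frac{4\epsilon}{T-t}.$$
*If the prior is symmetric, then also $\pi_a(x)-\pi_b(x)\le4\epsilon t/(T-t)$.*

*Proof.* Take a history with state $x$, and a second history obtained from it by one $(a,b)$-exchange. We extend both by the same observations.

Let $y,y'$ be the current states, and put $\rho_c=\pi_c(y')/\pi_c(y)$. By Lemma 2(ii),
$$1=\sum_c\pi_c(y)\rho_c\le(\max_c\rho_c)(1-\mathbb E_y\psi_{ab}).$$
Hence $\log\max_c\rho_c\ge\mathbb E_y\psi_{ab}$. Append an arm that attains the maximum. Give it a reward that does not decrease the posterior mean of $\psi_{ab}$ in the first history. Such a reward exists by Lemma 2(i).

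Over $T-t$ steps, the log-ratio of the two values of $\ell$ grows by at least $(T-t)\mathbb E_x\psi_{ab}$. By (1) it stays in $[-2\epsilon,2\epsilon]$. This proves the first claim.

For the second, Lemma 2(iii) gives
$$\pi_a(x)-\pi_b(x)\le\mathbb E_x[(1-e^{-t\xi_{ab}})\mathbf 1\{A=a\}]\le t\,\mathbb E_x\psi_{ab}.\qquad\square$$

### 3.2 Regret Analysis

*Proof of Theorem 3.* Let $n=\lfloor T/(2+24\epsilon)\rfloor$. With probability at least $\Delta/2$, the first round is a failure of some arm $b\ne a^*$. Condition on this event.

The first success of $a^*$ takes $1/\nu_{a^*}$ of its pulls in expectation. After that success and up to time $n$, Lemma 5 gives $\pi_{a^*}\le\pi_b+1/3$, so $\pi_{a^*}\le2/3$. The conditional expected number of suboptimal pulls is therefore at least $n/3-1/\nu_{a^*}$. Multiply by $\Delta\cdot\Delta/2$ and use $\Delta\le\nu_{a^*}$. □

*Proof of Theorem 4.* If some arm has prior probability zero of being $A$, it is never pulled and the claim is immediate. Otherwise put $n=\lfloor T/(4+240\epsilon)\rfloor$ and $\eta=8\epsilon/T$. We may assume $n\ge1$, so $\eta\le1/30$.

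Call a state *mixed* if it contains a success and a failure. We first show that
$$\mathbb E_x[1-e^{-|\xi_{12}|}]\le3\eta\qquad\text{for mixed }x\text{ with }|x|\le n.\tag{2}$$
If only one arm has been observed, Lemma 2(i) lets us add an observation of the other. So assume that $x$ has a success of one arm $a$ and a failure of the other arm $b$, with $|x|\le n+1\le T/2$.

Lemma 5 gives $\mathbb E_x\psi_{ab}\le\eta$. Let $x'$ be the exchanged state and put $u=\mathbb E_x(e^{-\xi_{ab}}-1)_+$. Lemma 5 at $x'$ gives
$$\eta\ge\mathbb E_{x'}\psi_{ba}=\frac{u}{\mathbb E_xe^{-\xi_{ab}}}\ge\frac u{1+u}.$$
Thus $\mathbb E_x\psi_{ba}\le u\le2\eta$, and (2) follows.

Next let two mixed states $x,y$ of size at most $n$ differ by moving one observation to the other arm. Put $w=\mathcal L_y/\mathcal L_x$, naming the states so that $\mathbb E_xw\le1$. Since $w\ge e^{-|\xi_{12}|}$, the total variation distance between the posteriors is
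$$\mathbb E_x(1-w/\mathbb E_xw)_+\le\mathbb E_x(1-w)_+\le3\eta.$$
So on these states, reassigning the observations to arms in any way changes $\pi_1$ by at most $3\eta n\le1/10$.

Run the sampler on both instances for $n$ rounds, coupled so that the better arm pays the same rewards in both. For each run, add up three quantities:

- the number of suboptimal pulls;
- the sum of the conditional probabilities of a suboptimal pull;
- the number of times at which the state is not mixed.

If $R$ is the larger regret, the total over both runs has expectation at most $m=4R/\Delta+C'$, where $C'$ depends only on $\nu$. Fix an outcome whose total is at most $m$. Its reward sequences $r,r'$ differ in at most $m$ places. At all but $10m$ times, both states are mixed, $\pi_1\ge0.9$ in the first run, and $\pi_1\le0.1$ in the second.

Now build a single pull sequence. At each step, choose the arm whose probability under rewards $r$ is largest relative to its probability under $r'$. Every ratio is at least 1. At all but $10m$ steps it is at least $0.8/0.2>e$. By (1), $n-10m\le\epsilon m$. So $m\ge n/(10+\epsilon)$, which proves the theorem. □

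### 3.3 Tempered Samplers

Consider any algorithm with positive conditional pull probabilities $\pi_a(h)$. Call it *responsive* if, for all $h$ and $b\ne a$,
$$\pi_a(h,(a,0))\le\pi_a(h)\le\pi_a(h,(a,1)),\qquad\pi_a(h)\le\pi_a(h,(b,0)).$$

Samplers with independent, identical priors on $(0,1)$ and the likelihood raised to any positive power are responsive. Indeed, a success multiplies one posterior density by an increasing function, which makes that arm's sample stochastically larger. A failure does the opposite.

**Theorem 6** (Responsive policies)**.** *A responsive $\epsilon$-private algorithm has regret at least $\frac T2e^{-3\epsilon}\sum_a\pi_a(\emptyset)\Delta_a$.*

*Proof.* Let $h$ have length $t\le T/2$, and extend it by $T-t$ failures of $a$. Each added pull has probability at most $\pi_a(h)$.

Keep all the pulls, but give reward 1 to every pull of $a$ and reward 0 to every other pull. Each added pull now has probability at least $\pi_a(\emptyset)$. Applying (1) at lengths $t$ and $T$ gives
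$$\big(\pi_a(\emptyset)/\pi_a(h)\big)^{T-t}\le e^{\epsilon(T+t)}.$$
Hence $\pi_a(h)\ge e^{-3\epsilon}\pi_a(\emptyset)$. Sum over rounds and arms. □

## 4 APPROXIMATE PRIVACY

The proofs above use pull sequences that may be exponentially unlikely, and approximate privacy can ignore those. We now need a leak that occurs with substantial probability.

**Theorem 7** (Symmetric priors)**.** *Fix $k\ge2$, an instance $\nu\in(0,1)^k$ and $\epsilon_0>0$. There are $c,T_0>0$, depending only on these, with the following property. Let $T\ge T_0$, $0<\epsilon\le\epsilon_0$ and $\delta\le T^{-5k}$. If exact Thompson sampling with a symmetric prior is $(\epsilon,\delta)$-private, then*
$$\mathsf{Regret}_\nu(T)\ge c\min\Big\{T,\ \frac{\sqrt{T\log(1/\delta)}}{\epsilon}\Big\}.$$

For larger $\delta$, apply the theorem to the first $\lfloor\delta^{-1/(5k)}\rfloor$ rounds. This gives regret $\Omega(\min\{\sqrt T,\delta^{-1/(10k)}\})$. In particular, polylogarithmic regret requires $\delta\ge1/\mathrm{polylog}(T)$.

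The proof waits until the sampler first gives some arm a small probability. From then on it draws the rewards from the sampler's own posterior. Privacy keeps that arm's probability at an intermediate level with constant probability. Symmetry then forces the posterior to put mass on a noticeable gap, so the later pulls depend on the earliest rewards. Enough of those pulls reveal the early rewards.

Throughout this section, constants depend only on $k,\nu,\epsilon_0$, and $T$ is large. Put $L=\min\{T,\log(1/\delta)\}$. By increasing $\delta$ we may assume $\delta=e^{-L}\le T^{-5k}$. Set
$$B=e^{\epsilon_0+1},\qquad\beta=\frac1{2k},\qquad\alpha=\frac\beta{4B^2},\qquad n=\Big\lfloor c_*\min\{T,\sqrt{TL}/\epsilon\}\Big\rfloor,$$
where the constant $c_*\le1/2$ is chosen last.

### 4.1 Privacy Analysis

Call a history of length $T$ *regular* if it satisfies three conditions.

- **(R1)** For all $i\le2k$ and $t\le T$, flipping $r_i$ changes $\ell(h_t)$ by a factor in $[1/B,B]$.
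- **(R2)** For all $b$ and $t<T$, the numbers $\pi_b(x_{t-1}+(a_t,0))$ and $\pi_b(x_{t-1}+(a_t,1))$ are within a factor $B$ of each other, or are both below $\alpha$.
- **(R3)** Let $a\ne b$ and $s_1,s_2\le T$, with $s=\max\{s_1,s_2\}\le L/(10\epsilon)$. Set the rewards of $a$ to 0 up to round $s_1$, and those of $b$ to 1 up to round $s_2$. For every $t$, this changes $\log\ell(h_t)$ by at most $\epsilon s+1$.

**Lemma 8.** *On every fixed table, the history is irregular with probability $O(T^4\delta^{0.9})$.*

*Proof.* Let $P,P'$ be the laws of a prefix of the pulls on two tables that differ in at most $s$ rows. For $E=\{P>e^{\epsilon s+1}P'\}$, privacy gives $P(E)\le P(E)/e+se^{\epsilon s}\delta$. Therefore
$$P(E)\le2se^{\epsilon s}\delta.\tag{3}$$
The set with $P$ and $P'$ interchanged obeys the same bound under $P'$, and hence under $P$. A union bound now handles (R1) and (R3).

For (R2), compare the table with the one in which row $t$ is complemented. The first $t$ pulls have the same law on both. The two numbers in (R2) are the conditional probabilities of $a_{t+1}=b$ on the two tables. If (R2) fails, then on one of the tables the next pull enters the corresponding set $E$ with conditional probability at least $\alpha$. By (3), each pair $(t,b)$ fails with probability at most $4e^\epsilon\delta/\alpha$. □

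For an integer $g_0$, the *opening* is a fixed history of length $2kg_0$ that cycles $g_0$ times through the $2k$ pairs (arm, reward).

**Lemma 9.** *For every constant $g_0$ and large $T$, the opening occurs on instance $\nu$ with probability $\Omega(1)$. At its end, $\pi_b\ge\beta$ for all $b$.*

*Proof.* Let $m_j$ be the minimum of $\pi_b(x)$ over all $b$ and all $|x|=j$, so that $m_0=1/k$. Two histories of length $j+1$ that differ only in the last reward have the same value of $\ell$, which is at least $m_0\cdots m_j$. By Lemma 2(i), one of them has $\pi_b\ge m_j$. Privacy therefore gives
$$m_{j+1}\ge e^{-\epsilon}\Big(m_j-\frac\delta{m_0\cdots m_j}\Big).$$

Fix a constant $T_1$. Since $\delta\to0$, induction bounds $\ell$ below by a positive constant on all histories of length at most $T_1$. For large $T$, the sampler is thus $(\epsilon_0+1)$-private over $T_1$ rounds. The lower bound on $\ell$ also proves the first claim.

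Take $T_1$ large and apply Lemma 5 with horizon $T_1$. At the end of the opening, all the $\pi_b$ are then within $1/(2k)$ of each other, and the largest is at least $1/k$. □

Define $\varphi(q)=(q-\alpha)_+^2(\beta-q)_+^2$.

**Lemma 10.** *There is a constant $C_0$ with the following property. Let $Y$ have mean $q$ and take values in $[y,y+d]\subset[0,1]$, where $y+d\le By$. Then $\mathbb E\varphi(Y)\ge e^{-C_0d^2}\varphi(q)$.*

*Proof.* We may assume $\alpha<q<\beta$.

If $q\le2B\alpha$, then $Y\le\beta/2$, so $\varphi(Y)\ge\alpha^2(Y-\alpha)_+^2$. If $q>2B\alpha$, then $Y\ge2\alpha$, so $\varphi(Y)\ge\alpha^2(\beta-Y)_+^2$. In both cases Jensen's inequality gives $\mathbb E\varphi(Y)\ge\alpha^2\varphi(q)$. This suffices whenever $d$ exceeds a fixed positive constant.

For some $d_0>0$, the function $\varphi$ is convex within distance $2d_0$ of $\alpha$ and of $\beta$. Let $d\le d_0$. If $q$ is within $d_0$ of either point, Jensen's inequality applies directly. Otherwise $\varphi(q)\ge d_0^4$. Since $\varphi'$ is Lipschitz, Taylor's theorem then gives $\mathbb E\varphi(Y)\ge(1-O(d^2))\varphi(q)$, which suffices for small $d$. □

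After the opening, let $\tau$ be the first time $t$ at which $\min_b\pi_b(x_t)<2B\alpha$. Lemma 9 shows that $\tau>2kg_0$.

Call a history of length $t$ *balanced* if, for every integer $g\le t/K$, each pair (arm, reward) occurs at least $g$ times in the first $Kg$ rounds. We choose $K$, independently of $g_0$, so that on instance $\nu$
$$\Pr[h_{\min\{\tau,n\}}\text{ is balanced}\mid\text{opening}]\ge1/2.\tag{4}$$

To see that this is possible, take $K\ge4k$. The opening handles $g\le g_0$. For $g>g_0$, at least $Kg/2$ of the first $Kg$ rounds follow the opening. Up to time $\tau$, each of them yields a given pair with conditional probability at least $p_0=2B\alpha\min_a\min\{\nu_a,1-\nu_a\}$. If $Kp_0\ge4$, Chernoff's bound makes the total failure probability at most $2k\sum_{g\ge1}e^{-Kgp_0/16}$. This is at most $1/2$ for large $K$.

An *exit history* is a balanced history that starts with the opening and ends at time $\tau\le n$. Its *posterior continuation* draws $(\mu,A)$ from the posterior at $x_\tau$ and runs the remaining rounds on the Bernoulli instance $\mu$. In this experiment, the conditional law of $(\mu,A)$ given $h_t$ is the sampler's posterior at $x_t$.

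**Lemma 11** (Exits leak)**.** *The constants $g_0$ and $c_*$ can be chosen so that the posterior continuation of every exit history is irregular with probability at least a constant $\eta_0>0$.*

*Proof.* Fix an exit history and an arm $b$ with $\pi_b(x_\tau)<2B\alpha$. Write $q_t=\pi_b(x_t)$. If (R2) fails at time $\tau$, there is nothing to prove. Otherwise (R2) and Lemma 2(i) give $q_\tau\ge2\alpha$. Also $q_\tau\le\beta/2$, so $\varphi(q_\tau)\ge\alpha^2\beta^2/4$.

**Step 1: $q_t$ lies in $(\alpha,\beta)$ with constant probability.** For $i\le2k$, let $\Lambda^i_t$ be the factor by which flipping $r_i$ changes $\ell(h_t)$. Put
$$\Psi_t=\sum_{i\le2k}\frac1{1+\Lambda_t^i},\qquad d_t=\big|\pi_b(x_{t-1}+(a_t,1))-\pi_b(x_{t-1}+(a_t,0))\big|.$$
Both are determined by $(h_{t-1},a_t)$. So is the event that (R1) and (R2) hold at time $t$. Suppose that they do.

Each $\Lambda^i$ is a martingale, so by convexity no term of $\Psi$ decreases in conditional expectation. We quantify the increase of one term. Given $h_t$, choose the round $i\le2k$ with $(a_i,r_i)=(a_t,r_t)$. Flipping $r_i$ has the same effect on the state as flipping $r_t$, so it changes $\pi_b(x_t)$ by $d_t$.

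With $\lambda=\Lambda_t^i$ and $\lambda'=\Lambda^i_{t+1}$, it follows that $\mathbb E[|\lambda'-\lambda|\mid h_t]\ge\lambda d_t$. Cauchy–Schwarz gives
$$\mathbb E\Big[\frac1{1+\lambda'}\Bigm|h_t\Big]-\frac1{1+\lambda}=\mathbb E\Big[\frac{(\lambda'-\lambda)^2}{(1+\lambda)^2(1+\lambda')}\Bigm|h_t\Big]\ge\frac{\lambda^2d_t^2}{(1+\lambda)^3}.$$

Let $\Gamma=C_0B^2(1+B)^3$. By (R1) and Jensen's inequality,
$$\mathbb E[e^{\Gamma\Psi_{t+1}}\mid h_t]\ge e^{\Gamma\Psi_t+C_0d_t^2}.$$
The posterior probability $q_t$ has conditional mean $q_{t-1}$ given $(h_{t-1},a_t)$. By (R2) and Lemma 10,
$$\mathbb E[\varphi(q_t)\mid h_{t-1},a_t]\ge e^{-C_0d_t^2}\varphi(q_{t-1}).$$
(This is trivial when $q_{t-1}\le\alpha$.)

Combining the two displays, $\varphi(q_t)e^{\Gamma\Psi_{t+1}}$ is a submartingale for $t\ge\tau$, when stopped just before the first failure of (R1) or (R2). It starts at $\varphi(q_\tau)$ or more, and it is bounded by $e^{2k\Gamma}$. So for $\tau\le t<T$,
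$$\Pr[\alpha<q_t<\beta]+\Pr[\text{irregular}]\ge e^{-2k\Gamma}\alpha^2\beta^2/4=:2c_1.$$
If $\Pr[\text{irregular}]\ge c_1$, we are done. We may therefore assume that $\Pr[\alpha<q_t<\beta]\ge c_1$ for all these $t$.

**Step 2: the posterior keeps a gap.** Let $\zeta=c_1/(16k^2)$ and $\sigma=\zeta/(\tau+\sqrt T)$. For $a\ne b$, define
$$W_t^a=\Pr_{x_t}[A=a,\ |\xi_{ab}|\le\sigma]-\Pr_{x_t}[A=b,\ |\xi_{ab}|\le\sigma].$$
Let $P_\mu$ be the law of the continuation up to time $t$ on instance $\mu$. Bayes' rule and Lemma 2(iii) give
$$\mathbb E|W^a_t|\le\sup_{\mu:\,|\xi_{ab}|\le\sigma}\big\|P_\mu-M_{x_\tau}P_{\tilde\mu}\big\|_1.$$

Two Bernoulli laws whose log-odds differ by at most $\sigma$ have relative entropy at most $\sigma^2/8$. By the chain rule and Pinsker's inequality, $\|P_\mu-P_{\tilde\mu}\|_1\le\sigma\sqrt T/2$. Also $|M_{x_\tau}-1|\le2\tau\sigma$. Thus $\mathbb E|W_t^a|\le2\zeta$. By Markov's inequality, all the $|W_t^a|$ are at most $1/(4k)$, except with probability $c_1/2$.

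Call time $t$ *$a$-sensitive* if
$$q_t>\alpha\qquad\text{and}\qquad\Pr_{x_t}[A=a,\ \xi_{ab}>\sigma]\ge\frac1{4k}.$$
If $\alpha<q_t<\beta$, some arm $a$ has $\pi_a(x_t)-q_t\ge1/(2k)$. If also $|W_t^a|\le1/(4k)$, then $t$ is $a$-sensitive. So each $t\in[\tau,T)$ is sensitive for some arm with probability at least $c_1/2$.

Put $c_2=c_1/(4k)$. By averaging, there is a fixed arm $a$ for which the expected fraction of $a$-sensitive times is at least $2c_2$. Since $\tau\le T/2$,
$$\Pr[\text{at least }c_2T/2\text{ times are }a\text{-sensitive}]\ge c_2.\tag{5}$$

**Step 3: the gap reveals early rewards.** Let $z=1+\tau/\sqrt T$. For a constant $G$ chosen below, set
$$g=\lceil G(z+\epsilon z^2)\rceil,\qquad g_0=\lceil G(2+4\epsilon_0)\rceil.$$
If $\tau\le\sqrt T$, then $g\le g_0$. If $\tau>\sqrt T$, then
$$g\le1+\frac{2G\tau}{\sqrt T}+\frac{4G\epsilon\tau^2}T\le\frac\tau K$$
for small $c_*$ and large $T$. In either case the first $\min\{Kg,\tau\}$ rounds contain $g$ successes of $a$ and $g$ failures of $b$. In particular $g\sigma\le1$.

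Exchange the first $g$ of each. Since $\epsilon z\le\epsilon_0+c_*\sqrt L$, we have $\epsilon Kg\le L/10$ for small $c_*$ and large $T$. So this change is covered by (R3).

For $t\ge\tau$, let $x_t'$ be the changed state, and put
$$\rho_c=\frac{\pi_c(x_t')}{\pi_c(x_t)},\qquad H_t=\sum_c\pi_c(x_t)(\sqrt{\rho_c}-1)^2.$$
At an $a$-sensitive time, Lemma 2(ii) gives
$$\frac{\rho_a}{\rho_b}\le1-\frac{1-e^{-g\sigma}}{4k}\le1-\frac{g\sigma}{8k}.$$
At such a time both $\pi_a(x_t)$ and $\pi_b(x_t)$ are at least $\alpha$. For $v\in[0,1]$ and all $u$, we have $(vu-1)^2+(u-1)^2\ge(1-v)^2/2$. Taking $u=\sqrt{\rho_b}$ and $v=\sqrt{\rho_a/\rho_b}$ yields
$$H_t\ge\frac\alpha2\Big(\frac{g\sigma}{16k}\Big)^2.$$

Let $H=\sum_{t=\tau}^{T-1}H_t$, and note that $T\sigma^2=\zeta^2/z^2$. By (5),
$$\Pr[H\ge c_3g^2/z^2]\ge c_2,\tag{6}$$
where $c_3>0$ does not depend on $G$, $g_0$ or $c_*$.

Now let $\Lambda=\prod_{t=\tau}^{T-1}\pi_{a_{t+1}}(x_t')/\pi_{a_{t+1}}(x_t)$. The square root of its factor at time $t$ has conditional mean $1-H_t/2$, so $\mathbb E[\sqrt\Lambda\,e^{H/2}]\le1$. On a regular history, (R3) at times $\tau$ and $T$ gives $\sqrt\Lambda\ge e^{-\epsilon Kg-1}$. Hence
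$$\Pr[\text{regular and }H\ge c_3g^2/z^2]\le\exp\Big(\epsilon Kg+1-\frac{c_3g^2}{2z^2}\Big).$$

The ratio $g^2/z^2$ is at least $G\epsilon g$ and at least $G^2$. Choose $G$ so that $c_3G/4\ge K$ and $e^{1-c_3G^2/4}\le c_2/2$. The last probability is then at most $c_2/2$. With (6), this proves the lemma for $\eta_0=c_2/2$. □

### 4.2 Regret Analysis

*Proof of Theorem 7.* The posterior continuation depends on the state reached, whereas Definition 1 concerns fixed tables. We bridge this by summing over states.

For each state $x$ with $|x|\le n$, draw a table as follows. Its first $|x|$ rows come from $\nu$. Its other rows come from a single $\mu$, drawn from the posterior at $x$. The table is drawn before the algorithm runs, so Lemma 8 applies to it. If the run produces an exit history with state $x$, the remaining rounds are its posterior continuation.

There are at most $T^{2k}$ such states. Lemmas 8 and 11 therefore give
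$$\eta_0\Pr_\nu[\text{an exit history occurs}]\le T^{2k}\cdot O(T^4\delta^{0.9})=O(1/T).$$

By Lemma 9 and (4), it follows that with probability $\Omega(1)$ the opening occurs and $\tau>n$. On this event, every arm has conditional pull probability at least $2B\alpha$ in each of the rounds $2kg_0+1,\dots,n$. Since
$$\mathsf{Regret}_\nu(T)=\mathbb E\sum_{t<T}\sum_a\pi_a(x_t)\Delta_a,$$
the regret is $\Omega(n)$. □

## 5 AN OPTIMAL PRIOR

### 5.1 Construction and Analysis

Fix $w\ge1$ and put $\gamma=\min\{\epsilon,1\}/(16T^2)$. Define a symmetric prior $\Pi_w$ as follows.

1. Choose $A$ uniformly and set $\mu_A=\gamma$.
2. For $b\ne A$, set $\mu_b=\gamma U_bV_b$, where all $U_b,V_b$ are independent $\mathsf{Beta}(w,1)$ variables.

This prior regards successes as very rare, so failures have almost no effect on the posterior.

We have $\mathbb E(U_bV_b)^S=(w/(w+S))^2$. The failures contribute a factor in $[e^{-2\gamma T},1]$ to $\mathcal L_x$. Hence $\pi_a(x)$ is within a factor $e^{2\gamma T}$ of
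$$u_a(x)=\frac{(w+S_a)^2}{\sum_b(w+S_b)^2}.$$
Call $u$ the *urn policy*. The probability of any history under the sampler is within a factor $e^{\min\{\epsilon,1\}/8}$ of its probability under the urn policy.

#### 5.1.1 Privacy Analysis

**Theorem 12** (Privacy guarantee)**.** *Exact Thompson sampling with prior $\Pi_w$ is $\epsilon$-private if $w\ge4T/\epsilon$. For $0<\delta<1$, it is $(\epsilon,\delta)$-private if $w\ge6\sqrt{T(\log(2/\delta)+\epsilon)}/\epsilon$.*

*Proof.* By the comparison above, it suffices to show that the urn policy is $(\epsilon/2,\delta/2)$-private, with $\delta=0$ for the first claim.

Along a given pull sequence, changing one row changes a single success count by at most 1. This multiplies one weight by a factor in $[e^{-2/w},e^{2/w}]$. The log-ratio of the pull probabilities in each round therefore lies in an interval of length $2/w$ that contains 0. Summing over rounds proves the first claim.

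For the second we follow the composition argument of [7]. By Hoeffding's lemma, each log-ratio has conditional mean at most $1/(2w^2)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ their sum is at most
$$\frac T{2w^2}+\frac{\sqrt{2T\log(2/\delta)}}w\le\frac\epsilon2.\qquad\square$$

#### 5.1.2 Regret Analysis

**Theorem 13** (Utility guarantee)**.** *For every instance $\nu\in(0,1)^k$ there are $c,C>0$, depending only on $\nu$, such that the prior $\Pi_w$ has regret at most $C(w+Te^{-cw})$.*

*Proof.* Up to a factor $e^{1/8}$, we may analyze the urn policy. We may also assume that $w$ is large, by increasing $C$.

We use Rubin's continuous-time construction (see [4]). Give each arm an independent clock that rings at rate $(w+S_a)^2$, and pull the arm at each ring. The order of the rings has the law of the urn policy. Arm $a$ collects $j$ successes at time
$$\sum_{i=0}^{j-1}\frac{E_{a,i}}{\nu_a(w+i)^2},$$
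where the $E_{a,i}$ are independent standard exponential variables.

As $w\to\infty$, the time by which $a^*$ has rung infinitely often has mean $(1+o(1))/(\nu_{a^*}w)$. The time at which another arm $b$ collects $\lceil Jw\rceil$ successes has mean $(1+o(1))J/((J+1)\nu_bw)$. Choose the constant $J$ so that the second mean exceeds the first by $\Omega(1/w)$ for every $b\ne a^*$.

In each sum the coefficients are $O(w^{-2})$, and their squares add up to $O(w^{-3})$. By Bernstein's inequality, with probability $1-O(e^{-cw})$ all $T$ pulls occur before any suboptimal arm collects $\lceil Jw\rceil$ successes. On this event, the number of pulls of $b$ is at most the number needed for that many successes, which has mean $\lceil Jw\rceil/\nu_b$. □

**Corollary 14.** *Fix an instance $\nu\in(0,1)^k$ and $\epsilon_0>0$, and let $T$ be large. Among symmetric priors, the least regret of a private exact Thompson sampler is*

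- *$\Theta(T/(1+\epsilon))$ under $\epsilon$-privacy, for $0<\epsilon\le T/\log^2T$;*
- *$\Theta\big(\min\{T,\sqrt{T\log(1/\delta)}/\epsilon\}\big)$ under $(\epsilon,\delta)$-privacy, for $0<\epsilon\le\epsilon_0$ and $0<\delta\le T^{-5k}$.*

*The constants depend only on $k$, $\nu$ and $\epsilon_0$.*

*Proof.* The lower bounds are Theorems 3 and 7. For the upper bounds, take the smallest $w$ allowed by the corresponding claim of Theorem 12. In both ranges $w\ge\log^2T$, so Theorem 13 gives regret $O(w)$. Regret is also at most $T$. □
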